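\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\tin}{t_{\mathrm{in}}}

\title{\bf Nonholonomic Optimization Fabrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization fabric is a second-order system that is designed without knowing the task and still minimizes the potential that forces it. Velocity constraints, such as rolling without slipping, break this property. The constraint absorbs part of the gradient, and for some potentials a viscously damped fabric stops at noncritical points from an open set of initial states. Standard remedies build the goal into the controller or measure the objective. This paper shows that neither is necessary.

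For every bracket-generating constraint and every geometric fabric with a positive definite metric, we construct one feedback force with the following property. For \emph{every} $C^3$ Morse potential with compact sublevel sets, almost every trajectory converges to a local minimizer of the potential on the full configuration space. The force depends only on position and velocity. It strictly dissipates energy, vanishes continuously at rest, is smooth away from rest, and equals the designer's damper above an arbitrarily small speed. Conversely, no dissipative force can do this if the brackets fail to span on an open set. The result is an existence theorem: the force is not Lipschitz at rest, and we give no rate of convergence.
\end{abstract}

\section{Introduction}

Optimization fabrics \cite{fabrics} split a robot's behavior into two parts. The fabric is a second-order system that knows about the space but not about the task. The task is a potential whose gradient pushes on the fabric. The split is useful because the fabric supplies no energy and exerts no force at rest. Whichever potential is applied, the damped system can then stop only at its critical points. Ratliff et al.\ close by naming more general constraints as the next problem for the theory.

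For wheeled robots and other nonholonomic systems the guarantee fails. The robot feels only the part of the gradient that lies along its admissible velocities, and it can stop wherever that part vanishes. To go further it must maneuver. But a fabric has no energy source to pay for a maneuver, no memory in which to plan one, and no access to the potential to tell it which maneuver helps. It is therefore unclear whether fabrics exist at all under such constraints.

We prove that they do (Theorem~\ref{thm:main}). Take any bracket-generating constraint and any geometric fabric with a positive definite metric. The damper can be modified, at arbitrarily small speeds only, so that for every $C^3$ Morse potential with compact sublevel sets, almost every trajectory converges to a local minimizer. The modified system is still continuous, time-invariant, unbiased and dissipative, and it has no extra state. Without the Morse assumption, almost every trajectory has a critical point in its limit set. Among constraints whose brackets span a space of constant dimension, bracket generation is also necessary (Corollary~\ref{cor:iff}).

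\subsection{Related work: Regulation under velocity constraints}

Van Wyk et al.\ \cite{geometric} treat fabrics under equality and inequality constraints on position, and \cite{medium} studies fabrics forced by general policies. Spahn et al.\ \cite{spahn} adapt fabrics to nonholonomic robots and demonstrate them on hardware. We know of no result in this literature that removes the rest points created by a velocity constraint.

Those rest points are classical. Brockett's condition \cite{brockett} rules out asymptotic stabilization of a point by smooth static feedback, and potential shaping with damping stabilizes a manifold of equilibria instead \cite{bloch,maschke}. A \emph{given} point can be reached by time-varying feedback \cite{coron}, or almost globally by static feedback \cite{rifford}. Energy-based designs reach it, for structured classes such as chained systems, with specially built nonsmooth potentials \cite{fujimoto,ferguson} or by pumping energy \cite{yi}. Gradient flows of a given potential can be approximated by oscillating inputs computed from its gradient \cite{gz}, and extremum seeking uses its measured values \cite{suttner}. In each case the controller is told about the task. Here it is fixed first, and the task acts only as an external force.

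Several ingredients of the proof are borrowed. Motion along brackets by small loops is standard \cite{liu}. We hold the system on a loop with a smoothed sliding mode \cite{utkin}, and bring it there with a variant of the patchy feedbacks of Ancona and Bressan \cite{patchy}. The convergence argument resembles pattern search \cite{torczon}, with kinetic energy in the role of the mesh size.

\subsection{Parallel parking: A simple example of the difficulty}

Consider a unicycle with position $(x,y)$, heading $\theta$ and potential $\psi=\frac12(x^2+y^2+\theta^2)$. It feels a force $-(x\cos\theta+y\sin\theta)$ and a torque $-\theta$. Both vanish on the whole $y$ axis. To reach the origin from there, the unicycle must shuffle sideways.

A force that does no work can steer a moving unicycle through such a shuffle. If the shuffle goes downhill, the potential pays for it and the motion continues. If it goes uphill, the unicycle slows down. So the fabric can assign different shuffles to different speeds, and the system can come to rest only after all of them have failed.

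The main obstacle is that an unbiased fabric must steer more and more weakly as the speed tends to zero. An unknown potential can overpower the steering and push the system through many speeds at once, without any shuffle being tried. Much of the proof goes into showing that this cannot keep happening.

\subsection{Overview of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fabrics} defines constrained fabrics and gives two obstructions. Section~\ref{sec:loops} constructs the loops that move the system in forbidden directions. Section~\ref{sec:null} controls exceptional initial states uniformly over potentials. Section~\ref{sec:polls} uses energization to build a loop into a band of speeds, and Section~\ref{sec:main} stacks these bands to prove the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Manifolds and notation}

The configuration space $\Q$ is a smooth $n$-manifold without boundary. We embed it as a closed submanifold of some $\R^N$ and use Euclidean norms. A \emph{constraint} is a smooth subbundle $\D\subset T\Q$ of rank $k$, with $1\le k<n$. It is \emph{bracket generating} if its sections and their iterated Lie brackets span every tangent space. This forces $k\ge2$. A state is a point $(q,v)\in\D$. We measure sets of states by a fixed smooth positive volume on $\D$.

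A \emph{geometric fabric} \cite{fabrics,geometric} is a system $\M_e\ddot q+\f_e+\f_f=0$. Here $\M_e\ddot q+\f_e$ is the Euler--Lagrange expression of a Finsler energy $K(q,v)$, and the bending term $\f_f$ does no work. Both $K$ and $\f_f$ are smooth for $v\ne0$ and positively homogeneous of degree 2 in $v$. We assume throughout that $\M_e=\partial^2_{vv}K$ is positive definite. Ordinary mechanical systems are included. We call $s=\sqrt{2K}$ the \emph{speed}.

Given a potential $\psi$ and a further force $\f(q,v)$, the constrained system is
\begin{equation}\label{eq:system}
\dot q\in\D,\qquad \big(\M_e\ddot q+\f_e+\f_f+\f+d\psi\big)\big|_{\D}=0 .
\end{equation}
It feels only $F=d\psi|_\D$. In a local frame $X_1,\dots,X_k$ of $\D$, write $v=\sum u_jX_j$, $\M=\partial^2_{uu}K$ and $p=\partial_uK=\M u$. Then \eqref{eq:system} takes the equivalent forms
\begin{equation}\label{eq:frame}
\M\dot u+h_2=-F-\f,\qquad \dot p+\widetilde h_2=-F-\f,
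\end{equation}
where $h_2$ and $\widetilde h_2$ are homogeneous of degree 2 and $\M$ is homogeneous of degree 0. We have $u^T\M u=s^2$, and $|v|,|u|,|p|,s$ are comparable over compact sets. The total energy $H=K+\psi$ satisfies
\begin{equation}\label{eq:energy}
\dot H=-\langle\f,v\rangle .
\end{equation}

\subsection{A guide to the terminology}

The construction assigns different behaviors to different bands of kinetic energy. This list is for reference.
\begin{enumerate}
\item A \emph{poll} is a band that tries to move the system along one vector field.
\item A \emph{gap} is a band with dry friction and no steering. It is rarely crossed while $F$ stays large.
\item A \emph{round} is a gap followed by a list of polls.
\item An \emph{epoch} is a long sequence of rounds with the same steering strength, followed by a test for saddle points.
\end{enumerate}

\section{Optimization fabrics under constraints}\label{sec:fabrics}

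\begin{definition}[Resistance]
A \emph{resistance} is a force $\f(q,v)\in\D_q^*$ that is smooth for $v\neq0$, is bounded on bounded sets of states, and satisfies $\langle\f,v\rangle>0$ for $v\ne0$. Its \emph{friction} is $\langle\f,v\rangle/s$. It is \emph{unbiased} if it extends continuously by $\f(q,0)=0$.
\end{definition}

A smooth positive definite damper $\mathbf Bv$ is an unbiased resistance, and it remains one when a bending term is added. \emph{Dry friction} $\f=\delta p/s$ has friction $\delta$ and is biased.

\begin{lemma}\label{lem:slow}
Let $\f$ be a resistance and $\psi\in C^2$. Suppose a trajectory stays over a compact set on the maximal interval $[0,t_*)$ on which $s>0$. Then $s\to0$ and $\psi(q)\to H_\infty:=\inf H$ as $t\to t_*$.
\end{lemma}
\begin{proof}
By \eqref{eq:energy} the speed is bounded, and hence so is $\dot s=-\langle F+\f,v\rangle/s$. If $t_*<\infty$, maximality gives $s\to0$. If $t_*=\infty$, every visit to $\{s\ge s_1\}$ with $s_1>0$ is followed within unit time by a fixed loss of energy. Since $H$ is bounded below, such visits eventually cease.
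\end{proof}

\begin{definition}[Constrained fabric]
System \eqref{eq:system}, with an unbiased resistance, is a \emph{constrained fabric} if for every $C^3$ Morse potential with compact sublevel sets, the trajectory from almost every initial state converges to a local minimizer of the potential on $\Q$.
\end{definition}

Some initial states must be excluded, since every state with $v=0$ and $F=0$ is an equilibrium. The next result says that with ordinary damping these equilibria attract open sets. For mechanical systems this phenomenon is well known \cite{bloch,maschke}.

\begin{proposition}[Viscous damping fails]\label{prop:viscous}
Suppose $|\f|\le C|v|$ and $\langle\f,v\rangle\ge b|v|^2$ near some rest state, with $b>0$. Then \eqref{eq:system} is not a constrained fabric.
\end{proposition}
\begin{proof}
Choose coordinates $(x,y)\in\R^k\times\R^{n-k}$ centered at that point, with $\D=\{dy=0\}$ at the origin. Use the frame for which $u=\dot x$. Let $\psi=\frac12|x|^2+cy_1$ near the origin, with $c>0$, and extend it to a smooth Morse function with compact sublevel sets. Then $F(0)=0$ and $\dot F=u+O(c|u|)$. For $W=K+\frac12|F|^2+\varepsilon F\cdot p$, equation \eqref{eq:frame} gives, near the rest state,
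\[
\dot W\le-b|u|^2-\varepsilon|F|^2+C'\varepsilon|u|^2+C'(\varepsilon+c)|F||u| .
\]
Take $c=\varepsilon$ small. Then $W$ is comparable to $|u|^2+|F|^2$ and decays exponentially. Trajectories starting near the rest state therefore have small length. They converge to points where $\partial_{y_1}\psi=c\ne0$.
\end{proof}

\begin{proposition}[Brackets are needed]\label{prop:necessary}
If the brackets of $\D$ fail to span at every point of a nonempty open set, then no resistance makes \eqref{eq:system} a constrained fabric.
\end{proposition}
\begin{proof}
On a smaller open set the brackets span a proper involutive subbundle. By Frobenius' theorem there are coordinates $(x,y)$ in which $y$ is constant along admissible curves. Take $\psi=|x|^2+y_1$ near the origin and extend it as before. From any state near $(0,0)$, equation \eqref{eq:energy} gives $|x(t)|^2\le|x(0)|^2+K(0)$. The trajectory stays in a small neighborhood without critical points.
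\end{proof}

From now on $\D$ is bracket generating.

\section{Loops that move along brackets}\label{sec:loops}

A fabric has no memory, so it can follow a loop only if position and heading determine where on the loop it is. We need loops with this property and with a prescribed net effect.

\subsection{Loops with embedded lifts}

Let $\g$ be the free nilpotent Lie algebra of step $r\ge2$ on the standard basis $E_1,\dots,E_k$ of $\R^k$. The \emph{signature} $S(\alpha)\in\exp\g$ of a path $\alpha$ in $\R^k$ is the endpoint of $\dot S=S\dot\alpha$, $S(0)=1$, in the truncated tensor algebra \cite{chen}. Its coefficients $S^{j_1\dots j_m}$ are the iterated integrals of $\alpha$. Concatenation multiplies signatures, reversal inverts them, and scaling by $\lambda$ multiplies the part of degree $m$ by $\lambda^m$.

If $\dot q=\sum\dot\alpha_jX_j(q)$ and $\alpha$ has length $O(\lambda)$, then for smooth $g$ repeated integration gives the Chen--Fliess expansion \cite{fliess}
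\begin{equation}\label{eq:chen}
g(q_{\rm end})=\sum_{m=0}^{r}\ \sum_{j_1,\dots,j_m}S^{j_1\dots j_m}\,(X_{j_1}\cdots X_{j_m}g)(q_{\rm start})+O(\lambda^{r+1}).
\end{equation}
The \emph{lift} of an immersed curve is the curve formed by its position and its unit tangent.

\begin{lemma}\label{lem:loops}
For $\xi$ near $0$ in $[\g,\g]$ there is a smooth family of smooth closed immersed curves $\gamma_\xi$ in $\R^k$ with $S(\gamma_\xi)=\exp\xi$. Their lifts are embedded and start at $(0,E_1)$.
\end{lemma}
\begin{proof}
Call a path a \emph{graph} if its velocity is $E_1+\sum_{j\ge2}\varphi_j(t)E_j$. Signatures of graphs on $[0,1]$ lie in one coset of $\exp\mathfrak h$, where $\mathfrak h$ is the ideal generated by $E_2,\dots,E_k$. After right translation, the derivative of $\varphi\mapsto S$ has image
\[
W(\varphi)=\operatorname{span}\{\Ad_{S(t)}E_j:\ j\ge2,\ \text{all }t\}.
\]
We first find $\varphi$ with $W(\varphi)=\mathfrak h$, by a standard accessibility argument \cite{sj}. Consider piecewise constant $\varphi$ on intervals of any length, and let $W_*$ be the sum of all the spaces $W(\varphi)$. Concatenation gives
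\[
W(\varphi*\varphi')=W(\varphi)+\Ad_{S(\varphi)}W(\varphi').
\]
So $W_*$ is invariant under every $\Ad_{S(\varphi)}$, and hence under every $\operatorname{ad}E_j$. Thus $W_*=\mathfrak h$. If $W(\varphi)$ has maximal dimension, the same formula shows that it contains $\Ad_{S(\varphi)}W_*=\mathfrak h$.

Rescale this graph to $[0,1]$ and approximate $\varphi$ in $L^1$ by a function in $C_c^\infty(0,1)$. The result is a smooth graph $\alpha$, starting at $0$, for which still $W=\mathfrak h$. By the implicit function theorem, every $G$ near $S(\alpha)$ in the coset is the signature of a smooth graph $\alpha_G$. These graphs depend smoothly on $G$ and have velocity $E_1$ near both ends.

Now travel out along $\alpha_G$, turn around along a small closed teardrop $\alpha_+$ in $\{x_1\ge1\}$, return along $\alpha$, and turn around along a small teardrop $\alpha_-$ in $\{x_1\le0\}$. Choose the teardrops to join smoothly, to have embedded lifts, and to meet $\{0\le x_1\le1\}$ only at their ends. Take
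\[
G=\exp(\xi)\,S(\alpha_-)^{-1}S(\alpha)\,S(\alpha_+)^{-1}.
\]
This is near $S(\alpha)$ and has the same part of degree one. So the curve closes, and its signature is $\exp\xi$. Each of the two graphs is injective, and their headings have opposite signs along $E_1$. Hence the lift is embedded.
\end{proof}

\subsection{Directions and the effect of one lap}

\begin{definition}[Direction]
A \emph{direction} consists of the following data.
\begin{enumerate}
\item Sets $U\subset U^+$ cut out of $\Q$ by an open ball of $\R^N$ and its double.
\item A linear map $x:\R^N\to\R^k$ that is invertible on $\D$ over the closure of $U^+$. It defines the frame $X_j$ with $x(X_j)=E_j$, in which $u=\dot x$.
\item An element $\xi=\xi_2+\dots+\xi_r$ of $[\g,\g]$ for some $r$, with $\xi_j$ of degree $j$. It is so small that Lemma~\ref{lem:loops} applies to $\pm\xi(\lambda)$ for $0\le\lambda\le1$, where $\xi(\lambda)=\sum_j\lambda^{r-j}\xi_j$.
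\end{enumerate}
Its \emph{field} $Y$ is obtained by substituting $X_j$ for $E_j$ in $\xi$. Replacing $\xi$ by $-\xi$ gives the \emph{opposite} direction.
\end{definition}

\begin{lemma}\label{lem:directions}
There is a countable list of directions with this property. Given $q\in\Q$, a neighborhood of $q$, and a nonempty open cone in $T_q\Q$, some direction in the list has $q\in U$, has $U^+$ inside the neighborhood, and has $Y(q)$ in the cone.
\end{lemma}
\begin{proof}
List the directions with rational data. Since $k<n$, the cone contains a vector outside $\D_q$. Some linear $x$ kills that vector and is invertible on $\D_q$. A nearby rational $x$ is still invertible on $\D_q$, and its kernel in $T_q\Q$ still meets the cone. Brackets of two or more of the $X_j$ lie in this kernel. Since $\D$ is bracket generating, they span it.
\end{proof}

Fix a direction and a small $\lambda>0$. Parametrize $\gamma=\gamma_{\xi(\lambda)}$ by arclength, and let $\ell$ be its length. We repeat this loop periodically at scale $\lambda$. Let $\mathbb T^k$ be a flat torus whose period exceeds twice the diameter of all the loops in the family. A moving state over $U^+$ determines the point
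\[
(\bar x,e)=\big(x(q)/\lambda,\ u/|u|\big)\in\Pp:=\mathbb T^k\times S^{k-1}.
\]
A prime denotes differentiation in the rescaled length $\sigma$, where $d\sigma=|u|\,dt/\lambda$. Thus $\bar x'=e$ and $q'=\lambda\sum e_jX_j$.

The lift $\Gamma$ of $\gamma$ is embedded in $\Pp$. A point near $\Gamma$ therefore has a well-defined phase $\theta$, for which $\nn=\bar x-\gamma(\theta)$ is orthogonal to $\gamma'(\theta)$. Locally $\theta$ depends only on $\bar x$. Put
\[
V=\frac{\gamma'(\theta)-\nn}{\sqrt{1+|\nn|^2}},\qquad \rho^2=|\nn|^2+|e-V|^2 .
\]
Extend $\rho^2$ to a smooth function on $\Pp$ that is positive off $\Gamma$, and choose $\rho_0>0$ so that these formulas hold on $\{\rho\le2\rho_0\}$. The loops form a compact family, so $\rho_0$ and all the bounds below are independent of $\lambda$.

\begin{lemma}[One lap]\label{lem:lap}
Let an admissible curve in $U^+$ run from $q_0$ to $q_1$, with rescaled length $\ell$ and with $\rho\le\rho_0$. Put $J=\int\rho\,d\sigma$. For small $\lambda$,
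\begin{align}
|q_1-q_0-\lambda^rY(q_0)|&\le C\lambda(\lambda^r+J),\label{eq:lapq}\\
|\psi(q_1)-\psi(q_0)-\lambda^rY\psi(q_0)|&\le C\lambda\big(\lambda^r+(|F(q_0)|+\lambda)J\big).\label{eq:lappsi}
\end{align}
The constant depends only on the direction and on the $C^2$ norm of $\psi$ near $U^+$.
\end{lemma}
\begin{proof}
We have $e=\gamma'(\theta)+O(\rho)$ and $\theta'=e\cdot\gamma'/(1-\nn\cdot\gamma'')=1+O(\rho)$. Hence $\int|e-\hat e|\,d\sigma\le CJ$, where $\hat e(\sigma)=\gamma'(\theta(0)+\sigma)$. Let $\hat q$ be the admissible curve from $q_0$ with heading $\hat e$. Gronwall's inequality gives $|q-\hat q|\le C\lambda J$.

The loop $\lambda\gamma$ has signature $\exp(\lambda^r\xi)$. Moving its starting point conjugates this by an element $1+O(\lambda)$. By \eqref{eq:chen}, $\hat q$ therefore ends at $q_0+\lambda^rY(q_0)+O(\lambda^{r+1})$, which proves \eqref{eq:lapq}. The values of $\psi$ at the two endpoints differ by
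\[
\lambda\int\sum_j\big(e_jX_j\psi(q)-\hat e_jX_j\psi(\hat q)\big)\,d\sigma .
\]
Since $|X_j\psi|\le C(|F(q_0)|+\lambda)$ along both curves, \eqref{eq:lappsi} follows.
\end{proof}

\section{Exceptional sets}\label{sec:null}

One resistance must serve all potentials. We therefore need bounds on exceptional sets that are uniform over compact families of potentials.

Choose increasing compact sets $\Q_i$ whose interiors exhaust $\Q$, with $\Q_i$ containing the sets $U^+$ of the first $i$ directions. Let $\Psi_i$ be the $C^2$ closure of the potentials that are supported in $\Q_i$ and have $C^3$ norm at most $i$. It is compact in $C^2$. Let $Z_i$ be the set of states over $\Q_i$ with $1/i\le s\le i$.

In this section and the next, $i$ is fixed. A \emph{run} is a solution segment with $\psi\in\Psi_i$ that starts in $Z_i$, stays over $\Q_i$, and has $s>0$. Its kinetic energy and its total dissipation are at most $H_i=i^2/2+2i$. For a fixed resistance, runs with speed bounded below therefore have bounded duration.

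A property holds \emph{outside volume $\nu$} if, for each $\psi\in\Psi_i$, it holds for all runs except those starting in a set of volume at most $\nu$. That set may depend on $\psi$. From here on, constants $C,c>0$ depend only on $i$, the constraint and the given geometric fabric. They never depend on the resistance being built.

\begin{lemma}\label{lem:dini}
Let the closed sets $\mathcal N_\varepsilon\subset\Psi_i\times Z_i$ decrease as $\varepsilon\downarrow0$. Suppose each $\psi$-section of their intersection is null. Then the volume of the $\psi$-section of $\mathcal N_\varepsilon$ tends to $0$ uniformly in $\psi$.
\end{lemma}
\begin{proof}
The volumes are upper semicontinuous in $\psi$ and decrease pointwise to $0$. Apply Dini's theorem.
\end{proof}

\begin{lemma}[No grazing]\label{lem:graze}
Fix a resistance and $s_1,\nu>0$. Let $\omega$ be smooth near a compact set of moving states, with $d\omega\ne0$ where $\omega=0$. There is $\varepsilon_0>0$ such that, outside volume $\nu$, no run with $s\ge s_1$ visits a point of that set where $|\omega|\le\varepsilon_0$ and $|\dot\omega|\le\varepsilon_0$.
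\end{lemma}
\begin{proof}
The pairs of a potential and an initial state that give such a visit form a closed set, because durations are bounded. As $\varepsilon_0\downarrow0$, these sets decrease to a set whose trajectories are somewhere tangent to $\Sigma=\{\omega=0\}$. For fixed $\psi$, the backward flow is a $C^1$ map from an open subset of $\R\times\Sigma$ to $\D$. The two manifolds have equal dimension, and the initial states in question are critical values. They form a null set by Sard's theorem. Apply Lemma~\ref{lem:dini}.
\end{proof}

A force much larger than the friction can stop the system only in a head-on encounter. Since $k\ge2$, such encounters are rare.

\begin{lemma}[Gaps]\label{lem:gap}
There is a constant $C_0$, depending only on $i$ and the fixed data, with this property. Suppose the resistance is dry friction $\delta$ for $s\le s_1$, where $s_1<1/i$, and let $\nu>0$. Then there is $s_2\in(0,s_1)$ such that, outside volume $\nu$, a run that reaches speed $s_2$ has by then passed through a state with $s<s_1$ and $|F|<C_0\delta$.
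\end{lemma}
\begin{proof}
Consider the runs that end at speed $s_2$, have $s\ge s_2$ throughout, and have $|F|\ge C_0\delta$ whenever $s<s_1$. They define closed subsets of $\Psi_i\times Z_i$ that decrease with $s_2$. By Lemma~\ref{lem:dini}, it suffices to fix $\psi$ and show that the intersection is null.

Along a trajectory in the intersection, $s\to0$ as $t\to t_*$ by Lemma~\ref{lem:slow}. Dry friction gives it finite length, so $q\to q_*$, and $|F(q_*)|\ge C_0\delta$. Work in one of finitely many frames covering $\Q_i$. By \eqref{eq:frame}, $|\dot p+F(q_*)|\le C\delta$ for $t$ near $t_*$. If $C_0$ is large, this forces $t_*<\infty$ and
\begin{equation}\label{eq:stop}
2\delta(t_*-t)\le s(t)\le C(t_*-t)
\end{equation}
for $t$ near $t_*$.

The flow at rational times preserves null sets. So it suffices to consider initial states whose trajectories stay in one chart with $s\le s_1$, stop at a time $t_*\le1$, and satisfy \eqref{eq:stop} throughout. Since $s$ is homogeneous of degree 1 in $p$, the divergence of the system in the coordinates $(q,p)$ is at least
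\[
-C-\frac{(k-1)\delta}{s}\ \ge\ -C-\frac{k-1}{2(t_*-t)} .
\]
Take the states with $t_*\in[mh,(m+1)h]$, where $m\ge1$, and flow them for time $(m-1)h$. The Jacobian is at least $ch^{(k-1)/2}$. The image lies in $\{s\le Ch\}$, which has volume at most $Ch^k$. States with $t_*\le h$ lie in that set already. Summing over $m\le1/h$ bounds the total volume by $Ch^{(k-1)/2}$, which tends to $0$ with $h$.
\end{proof}

\section{Polls by energization}\label{sec:polls}

We now build one of the first $i$ directions, or its opposite, into the band $a\le K\le8a$. The parameters are chosen in this order:
\begin{itemize}
\item a steering strength $A$, and then a force tolerance $\eta\ll A$, both depending only on $i$ and the fixed data;
\item a friction level $\delta$, small enough in terms of these;
\item any energy level $a\le\delta^2$ and any \emph{price} $\pi\in(0,\delta]$.
\end{itemize}
Put $\lambda=a/A$ and $w=K/a$. We use one torus and common bounds for all these directions.

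\subsection{Steering without work}

Given a curvature $\kappa\perp e$ and a friction $\beta>0$, set
\begin{equation}\label{eq:law}
\f=\M\left(\frac{\beta}{s}\,u-\frac{|u|^2}{\lambda}\Big[\kappa-\frac{u^T\M\kappa}{s^2}\,u\Big]\right).
\end{equation}
The bracket is the energization transform of \cite{fabrics}: it adds the acceleration along $u$ that makes the steering do no work. So $\langle\f,v\rangle=\beta s$. For $1\le w\le8$ we have $|\f|\le C(\beta+A|\kappa|)$, and \eqref{eq:frame} gives
\begin{equation}\label{eq:scaled}
\bar x'=e,\qquad e'=\kappa+O(\zeta),\qquad w'=-\frac{\beta s}{A|u|}+O(\zeta),\qquad \zeta=\frac{|F|}{A}+\lambda .
\end{equation}
The constants here do not depend on $A$. We use three components.

\paragraph{The brake.} Fix $T\ge2$ larger than the diameter of $\mathbb T^k$. The \emph{brake} is $\beta=A|u|/(Ts)$. Under it, $w'=-1/T+O(\zeta)$. So $\tau=T(7-w)$ acts as a clock, with $\tau'=1+O(\zeta)$.

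\paragraph{The rail.} On $\{\rho\le\rho_0\}$ let
\[
\kappa=R\,\frac{V-(V\cdot e)e}{\sqrt{|e-V|^2+\lambda^{2r}}},
\]
and cut this off smoothly outside. Then $|\kappa|\le R$. We have $|V'|\le C$ and $1-(V\cdot e)^2\ge\frac34|e-V|^2$ when $|e-V|\le1$. So for a fixed large $R$ and small $\zeta$,
\[
|e-V|'\le-1\quad\text{when }\lambda^r\le|e-V|\le1,\qquad |\nn|'\le-\tfrac12|\nn|+|e-V| .
\]
The second inequality follows from $\frac12(|\nn|^2)'=\nn\cdot e$. Hence there is $\rho_1>0$ such that a trajectory starting within $3\rho_1$ of $(0,E_1)$ stays in $\{\rho\le\rho_0\}$ and satisfies
\begin{equation}\label{eq:rail}
\rho(\sigma)\le C\exp(-\sigma/2)+3\lambda^r .
\end{equation}

\paragraph{The patches.} From each point of $\Pp$ choose a lifted unit-speed path $(\bar x_*,e_*)(\tau)$ that reaches $(0,E_1)$ at $\tau=T$ and is straight near both ends. Such paths exist because $k\ge2$. Extend them as straight lines. Let $\dot e_*=de_*/d\tau$ and $\Lambda=2+\max|\dot e_*|$, and define
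\begin{align*}
\kappa_*&=\dot e_*-(e\cdot\dot e_*)e,\\
\omega&=|\bar x-\bar x_*|^2+|e-e_*|^2-\rho_1^2\exp(-2\Lambda T)\big(\exp(2\Lambda\tau)-\exp(-2\Lambda)\big).
\end{align*}
The \emph{patch} $\{\omega<0\}$ is empty for $\tau\le-1$. At $\tau=0$ it contains a neighborhood of the chosen point, and at $\tau=T$ it lies within $\rho_1$ of $(0,E_1)$.

Suppose the brake and the steering $\kappa_*$ act, and drop the $O(\zeta)$ terms. The squared distance in $\omega$ then has derivative at most $2(\Lambda-1)$ times itself. So $\omega'<0$ on $\{\omega=0\}$. Select finitely many patches $\omega_1,\omega_2,\dots$ that cover $\Pp$ at $\tau=0$. For these, the strict inequality persists on $\tau\le T$ when $\zeta$ is small.

\medskip
All these curvatures are bounded independently of $A$. Fix $A$ so that the brake and the steering together have size at most $1/i$. Constants may now depend on $A$. Then fix $\eta\le1$ so that $|F|\le2\eta$ and $\lambda\le\eta$ make $\zeta$ small enough for the statements above and give $w'\le-1/(2T)$ under the brake. We also require $C\eta/A\le1/(8i)$ for the constants $C$ in the proof of Proposition~\ref{prop:poll}.

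\subsection{The behavior of a poll}

\begin{definition}[Poll]
Near the closure of $U$, a \emph{poll} is the resistance \eqref{eq:law} with the following data.
\begin{enumerate}
\item The friction is the brake for $w\in[1,3]\cup[5,8]$. For $w\in[3+\varepsilon,4]$ it has the \emph{cheap} value $\pi\sqrt{\rho^2+\lambda^{2r-2}}$. It interpolates smoothly in between.
\item For $w\ge6$, start with zero steering and lay the patches over it one at a time. Patch $j$ imposes its own steering on $\{\omega_j\le0\}$, leaves $\{\omega_j\ge\varepsilon_j\}$ unchanged, and interpolates in between. The result vanishes for $w\ge7$ and near $w=6$.
\item For $w\in[2,6-c]$ the steering is the rail. It is cut off to vanish near $w=6$ and near $w=1$. Here $c$ is so small that, under the brake and for small $\zeta$, the point $(\bar x,e)$ moves less than $\rho_1$ while $w$ crosses $[6-c,6]$.
\end{enumerate}
A cutoff in $q$, supported in $U^+$, interpolates between this force and dry friction $\delta$.
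\end{definition}

The patches deliver the system to the rail. The upper brake absorbs any energy gained while riding it. The system leaves through the bottom of the band only if the ride stops paying its price.

\begin{proposition}[Polls]\label{prop:poll}
Fix the resistance on $\{K\ge8a\}$, joined smoothly to the poll, and fix $\nu>0$. The widths $\varepsilon_j,\varepsilon$ can be chosen so that the following holds outside volume $\nu$.

Suppose a run first reaches $K=8a$ at time $\tin$. Let $t_1\ge\tin$ be no later than the first time at which $K=a$, and suppose $q\in U$ and $|F|\le\eta$ on $[\tin,t_1]$. Then $K\le8a$ on this interval. During it the run visits points $q_0,\dots,q_{\bar m}$ such that $|q_0-q(\tin)|\le Ca$, $|q_{\bar m}-q(t_1)|\le Ca$, and
\begin{equation}\label{eq:P1}
\sum_{j=m}^{m'-1}\big|q_{j+1}-q_j-\lambda^rY(q_j)\big|\le Ca\big(1+(m'-m)\lambda^r\big)\qquad(0\le m\le m'\le\bar m).
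\end{equation}
If $K(t_1)=a$, then the sums $W_m=\lambda^r\sum_{j=m}^{\bar m-1}\big(Y\psi(q_j)+C(\pi+a)\big)$ satisfy, for some $m_0$,
\begin{equation}\label{eq:P2}
W_{m_0}\ge a/2,\qquad W_m\ge-a/i\quad(m_0\le m\le\bar m).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Capture.} The state at $\tin$ does not depend on the widths. However many patches have been laid, the brake takes the system from there to $w=6$ within distance $C\lambda$. So $|F|\le2\eta$ on the way, and the cutoff in $q$ plays no role.

We claim that after $j$ patches are laid, outside an arbitrarily small volume, the trajectory either arrives at $w=6$ within $2\rho_1$ of $(0,E_1)$ or avoids all $j$ patches. This is trivial for $j=0$. For the inductive step, apply Lemma~\ref{lem:graze} to $\omega_j$ and the resistance with $j-1$ patches, and take $\varepsilon_j\le\min(\varepsilon_0,\rho_1^2)$ so small that $\omega_j>\varepsilon_j$ at $w=8$.

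If the old trajectory avoids $\{\omega_j\le\varepsilon_j\}$, the new patch does not change it. Otherwise the old and new trajectories agree until first contact. At that point the old steering gives $\dot\omega_j\le0$, and hence $\dot\omega_j<-\varepsilon_0$. The steering of patch $j$ also gives a uniformly negative $\dot\omega_j$ when $\varepsilon_j$ is small. Both rates stay uniformly negative for a time independent of $\varepsilon_j$ and $\psi$, and so does every convex combination of them. For small $\varepsilon_j$, the value of $\omega_j$ therefore decreases until the trajectory enters the patch or reaches $w=6$. It cannot leave the patch. This proves the claim.

The patches cover $\Pp$ at $w=7$, so no trajectory avoids them all. The trajectory thus meets the full rail steering within $3\rho_1$ of $(0,E_1)$. The brake prevents $w$ from rising again in $[5,8]$, and \eqref{eq:rail} holds from then on while $w\ge2$.

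\emph{Release.} Let $t_f$ be the first time at which $w=3+\varepsilon$. Apply Lemma~\ref{lem:graze} to $\omega=w-3$ and to the resistance whose cheap friction continues down to $w=5/2$. The brake also makes $w$ decrease. So for small $\varepsilon\le1/4$, the same argument shows that $w$ decreases to $3$ within rescaled length $1$ after $t_f$, outside a small volume. The brake then takes the system to $w=1$ within distance $C\lambda$.

\emph{The ride.} Divide the trajectory into laps of rescaled length $\ell$, from the start of full rail steering until $\min(t_1,t_f)$. Let $q_0,\dots,q_{\bar m}$ be the endpoints of the complete laps. If $t_1$ comes before the ride, take $\bar m=0$ and $q_0=q(t_1)$. By \eqref{eq:rail}, the integrals $J$ over the laps from $q_m$ to $q_{m'}$ sum to at most $C(1+(m'-m)\lambda^r)$. Now \eqref{eq:lapq} gives \eqref{eq:P1}.

Suppose $K(t_1)=a$, and let $t'$ be the last time before $t_f$ at which $w=4$. On $[t',t_f]$ the friction is cheap. A lap there dissipates at most $C\pi\lambda(\lambda^{r-1}+J)$, and any part of a lap changes $K$ by at most $C\eta\lambda$. Let $q_{m_0}$ be the first lap endpoint after $t'$, and let $K_m$ be the kinetic energy at $q_m$. Equations \eqref{eq:energy} and \eqref{eq:lappsi} give
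\[
0\le K_m-K(t_f)\le W_m+C\eta\lambda\qquad(m_0\le m\le\bar m).
\]
Also $K_{m_0}-K(t_f)\ge\frac34a-C\eta\lambda$. Since $C\eta\lambda\le a/(8i)$, this proves \eqref{eq:P2}.
\end{proof}

\begin{remark}\label{rem:local}
The proof uses only the resistance above the band and the resistance in the band over $U^+$. Later changes at lower energies do not affect it, and polls with disjoint sets $U^+$ can share a band.
\end{remark}

\subsection{Displacement costs energy}

Proposition~\ref{prop:poll} says nothing when the potential overpowers the steering. The next estimate has no such restriction and no exceptional set. Its constant does not depend on the number of polls or on their energy levels.

\begin{lemma}[Cost of displacement]\label{lem:price}
Consider finitely many polls in disjoint bands, each with $a\le\delta^2$ and price $\pi=\delta$. Suppose that on $[t_0,t_1]$ a run meets friction at least $\delta$ whenever it is outside these polls. Then
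\begin{equation}\label{eq:price}
|q(t_1)-q(t_0)|\le\frac C\delta\big(H(t_0)-H(t_1)\big)+C\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Call a state \emph{cheap} if, for one of the polls, $q$ is in the support of the cutoff, $3\le w\le5$, and $\rho\le\rho_0/2$. At every other state of the run the friction is at least $c\delta$. Each time the run is at a cheap state, start a piece of rescaled length $\ell$ for that poll, and look for the next cheap state once the piece ends. Outside the pieces, length is at most $C/\delta$ times dissipation. An incomplete final piece has length at most $C\lambda\le C\delta^2$.

Consider a complete piece. If it stays in $\{2\le w\le6,\ \rho\le\rho_0\}$, its friction is at least $c\delta(\rho+\lambda^{r-1})$. It then dissipates at least $c\delta(\lambda J+\lambda^r)$, while its displacement is at most $C(\lambda J+\lambda^r)$ by \eqref{eq:lapq}.

Suppose instead that it leaves this set. Until it does, \eqref{eq:scaled} gives $|w'|+|\rho'|\le C$ for every $\psi\in\Psi_i$. The piece therefore spends rescaled length at least $c$ at states that are not cheap. It dissipates at least $c\delta\lambda$, and its length is at most $C\lambda$. Summing over the pieces proves \eqref{eq:price}.
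\end{proof}

\section{Existence of constrained fabrics}\label{sec:main}

\begin{theorem}[Nonholonomic fabrics]\label{thm:main}
Let $\D$ be a bracket-generating constraint of rank $k<n$. Fix a geometric fabric with a positive definite metric, a smooth positive definite damper $\mathbf B$, and $s_0>0$. There is an unbiased resistance $\f$, equal to $\mathbf Bv$ for $s\ge s_0$, with this property. For every $\psi\in C^3(\Q)$ with compact sublevel sets and almost every initial state, the solution of \eqref{eq:system} exists uniquely for all $t\ge0$, and:
\begin{enumerate}
\item $v(t)\to0$, the limit set of $q(t)$ contains a critical point of $\psi$, and $\psi(q(t))$ converges to its value;
\item if $\psi$ is Morse, then $q(t)$ converges to a local minimizer of $\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the construction.} Consider the finite sets of listed directions whose sets $U^+$ are pairwise disjoint. Arrange them in a sequence $\mathcal S_1,\mathcal S_2,\dots$ in which each occurs infinitely often and $\mathcal S_i$ uses only the first $i$ directions.

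Start with a resistance that equals $\mathbf Bv$ for $s\ge s_0$ and is dry friction at low speeds. We insert epochs $i=1,2,\dots$, each block lying below all earlier blocks in kinetic energy. In epoch $i$, take $A$ and $\eta$ from Section~\ref{sec:polls}. Choose $\delta<1/(2i)$ so small that:
\begin{itemize}
\item the results of Section~\ref{sec:polls} apply;
\item the resistance built so far has friction at least $\delta$ on $\{q\in\Q_i,\ K\le H_i\}$;
\item $C\delta\le\eta/i$ for each of the finitely many constants $C$ that occur below.
\end{itemize}
Lower the dry friction smoothly to $\delta$. Then insert the following blocks, in descending order, within $\{K\le\delta^2\}$.
\begin{enumerate}
\item[(i)] First come $\lceil H_i/\delta^2\rceil$ rounds. Each is a gap from Lemma~\ref{lem:gap}, followed by one poll of price $\delta$ for each of the first $i$ directions.
\item[(ii)] Then comes a \emph{double poll}. The directions in $\mathcal S_i$ are polled in a band $[a,8a]$, and their opposites in the adjacent band $[a/8,a]$. Each of these polls has price equal to its energy level.
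\end{enumerate}
The two bands in (ii) join smoothly, since they have the same brake. Elsewhere, join the polls to dry friction $\delta$ by interpolation, which keeps the friction at least $\delta$. Choose the tolerances $\nu$ in epoch $i$ to sum to at most $2^{-i}$. The conclusion for each block concerns a run only until it first reaches the bottom of that block. It therefore survives all later insertions.

The final resistance is smooth for $v\ne0$, because the bands accumulate only at $K=0$. The brakes and steering of epoch $i$ have size at most $1/i$, the cheap friction is smaller than the brake, and $\delta\to0$. So the resistance is unbiased.

\medskip
\emph{Step 2: discarding a null set.} Fix $\psi$ and consider initial states with $H\le b$. Their trajectories stay over the compact set $\{\psi\le b\}$. We may cut off $\psi$ outside a neighborhood of this set, so that $\psi\in\Psi_i$ for large $i$. By the Borel--Cantelli lemma, almost every such state is moving and is exceptional for only finitely many epochs. Fix one of these states. It suffices to treat countably many $b$.

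By Lemma~\ref{lem:slow}, the trajectory reaches the bottom of every block before $t_*$, and $\psi(q)\to H_\infty$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $i\to\infty$, with implied constants that may depend on $\psi$ and $b$ but not on $i$.

\medskip
\emph{Step 3: a quiet round.} Give each round the time interval from first reaching its top to first reaching its bottom. These intervals do not overlap, so some round of epoch $i$ dissipates at most $\delta^2$. Let $t_i$ be its starting time. By Lemma~\ref{lem:price}, $q$ stays within $C\delta$ of $q(t_i)$ during this round.

By Lemma~\ref{lem:gap}, $|F|<C_0\delta$ at some time in the round. Hence $|F|\le C\delta\le\eta$ throughout it. In this round the potential never overpowers the steering.

By Lemma~\ref{lem:directions} and compactness, there are finitely many directions and a number $c_0>0$ with the following property. For each $q\in\{\psi\le b\}$ and each covector $\alpha$ at $q$, one of them has $\langle\alpha,Y(q)\rangle\le-c_0|\alpha|$, and its set $U$ contains the $c_0$-neighborhood of $q$. Choose this direction for $\alpha=d\psi(q(t_i))$. For large $i$, Proposition~\ref{prop:poll} applies to its poll in the quiet round, from entry to exit. Since $W_{m_0}>0$, some $q_j$ has $Y\psi(q_j)\ge-C\delta$. Therefore
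\begin{equation}\label{eq:small}
|d\psi(q(t_i))|\le C\delta/c_0\longrightarrow0 .
\end{equation}
As $K(t_i)\to0$, we have $t_i\to t_*$. So the limit set contains a critical point.

If $t_*<\infty$, the system stops at a critical point $q_*$. It then remains there, by Gronwall's inequality: $\dot s$ is at most a multiple of $|q-q_*|$, and $|\dot q|$ is at most a multiple of $s$. This proves uniqueness and the first assertion.

\medskip
\emph{Step 4: arrival near a saddle.} Now let $\psi$ be Morse. It has finitely many critical points in $\{\psi\le b\}$. By \eqref{eq:small}, $q(t_i)$ is within $O(C\delta)$ of one of them, $q_i^*$, and $\psi(q_i^*)=H_\infty$ for large $i$. The limit set is connected and lies in $\{\psi=H_\infty\}$. If it contains a local minimizer, it is that single point and we are done. Assume it does not. Then for large $i$ the Hessian at $q_i^*$ has a negative eigenvalue.

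We have $H(t_i)-H_\infty=O(C\delta^2)$. Apply Lemma~\ref{lem:price} from $t_i$ until the trajectory first reaches the double poll of epoch $i$. It shows that the trajectory arrives there within $O(C\delta)$ of $q_i^*$. This distance is $O(d_i)$, where $d_i=\eta/i$.

By Lemma~\ref{lem:directions}, there is one finite set of directions, with disjoint sets $U^+$, that serves all the nonminimal critical points in $\{\psi\le b\}$: each of them lies in some $U$ whose field has $Y^2\psi<0$ at that point. Pass to a subsequence of epochs in which $\mathcal S_i$ is this set and $q_i^*=q^*$ is constant. Fix $\mu>0$ and a neighborhood $\mathcal O\subset U$ of $q^*$ on which
\[
-3\mu\le Y^2\psi\le-\mu .
\]
The same bounds hold for $-Y$.

\medskip
\emph{Step 5: the double poll cannot be crossed.} Consider either poll of the pair. Write $Y$ for its field and $a$ for its level, and suppose it is entered within $O(d_i)$ of $q^*$. Let $t_1$ be any time up to its exit such that $q\in\mathcal O$ and $|F|\le\eta$ on $[\tin,t_1]$. Put $g_m=Y\psi(q_m)$.

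Our choices give $Ca=o(\sqrt a)$, $Ca\le d_i^2$ and $\lambda^r=o(a)$. So \eqref{eq:P1} and Taylor's formula give, for $L=(m'-m)\lambda^r\ge0$,
\begin{equation}\label{eq:concave}
-4\mu L-o(\sqrt a)\ \le\ g_{m'}-g_m\ \le\ -\tfrac12\mu L+o(\sqrt a).
\end{equation}
Now take $L=\bar m\lambda^r$. Summing the increments of $\psi$, and using $g_0=O(d_i)$, we get
\[
H_\infty-8a\ \le\ \psi(q(t_1))\ \le\ H_\infty+O(d_i^2)+O(d_i)L-\tfrac14\mu L^2 .
\]
Thus $L=O(d_i)$, and $q(t_1)$ is within $O(d_i)$ of $q^*$. In particular $|F|=o(\eta)$ there. By continuity, $t_1$ can be taken to be the exit time. This applies first to the upper poll and then to the lower one, so \eqref{eq:P2} holds for both. It has two consequences.

First, \emph{the poll starts uphill}. By \eqref{eq:concave}, the terms $Y\psi(q_m)+C(\pi+a)$ are at most $G-\frac12\mu m\lambda^r$, where $G=\max(g_0+o(\sqrt a),0)$. Hence $a/2\le W_{m_0}\le G^2/\mu+\lambda^rG$. For large $i$ this gives
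\begin{equation}\label{eq:start}
g_0\ge\tfrac12\sqrt{\mu a}.
\end{equation}

Second, \emph{the poll does not end appreciably downhill}:
\begin{equation}\label{eq:end}
g_{\bar m}\ge-o(\sqrt a).
\end{equation}
To see this, suppose $g_{\bar m}\le-G$ for infinitely many $i$, where now $G=c_1\sqrt a$ with $c_1>0$ fixed. By \eqref{eq:concave}, those same terms are at most $-G/3$ on the final stretch $(\bar m-m)\lambda^r\le G/(8\mu)$. Since $W_{m_0}>0$, the index $m_0$ comes before this stretch. At the start of the stretch, $W_m\le-c_1^2a/(24\mu)+o(a)$. This contradicts $W_m\ge-a/i$ for large $i$.

The last point $q_{\bar m}$ of the upper poll and the first point $q_0$ of the lower poll are within $Ca$ of each other. The two fields are opposite, and the two levels differ by a factor of 8. So \eqref{eq:end} for the upper poll gives $g_0\le o(\sqrt a)$ for the lower one. This contradicts \eqref{eq:start}, and the second assertion follows.
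\end{proof}

\begin{corollary}[Characterization]\label{cor:iff}
Suppose the sections of $\D$ and their iterated brackets span a space of constant dimension. A geometric fabric with a positive definite metric can be made into a constrained fabric, by a choice of resistance, if and only if $\D$ is bracket generating.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:necessary}.
\end{proof}

\begin{corollary}[Navigation]
Let $\Q$ be the open free space of a robot with a bracket-generating constraint, and use the resistance of Theorem~\ref{thm:main}. For every $C^3$ Morse potential with compact sublevel sets and a single local minimizer, almost every trajectory stays in a compact part of the free space and converges to that minimizer.
\end{corollary}
\begin{proof}
Equation \eqref{eq:energy} confines $q$ to $\{\psi\le H(0)\}$, and Theorem~\ref{thm:main} gives convergence.
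\end{proof}

In particular, let $\phi$ be a smooth navigation function designed for an unconstrained robot \cite{kr}. Then the potential $\phi/(1-\phi)$ also navigates the constrained robot, and the fabric does not change when the goal does.

\section{Conclusions}

The separation between fabric and task survives bracket-generating constraints. A system that feels only part of the gradient, supplies no energy, and has no state beyond position and velocity can still find a local minimum of every $C^3$ Morse potential with compact sublevel sets, from almost every initial state. Its heading records its place in a maneuver, and its speed records whether the maneuver is working.

The construction is not meant to be implemented as it stands. It has infinitely many speed bands, its parameters come from compactness arguments, and we have proved neither a convergence rate nor robustness to noise. Each band bends paths in its own way, so the unforced paths depend on speed below $s_0$. For potentials that are not Morse, we prove only that the limit set contains a critical point.

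Our resistance is neither Lipschitz nor uniformly viscous at rest. Proposition~\ref{prop:viscous} shows that at least one of these two properties must be given up. The natural next question is which constraints admit a fabric that is smooth at rest, with a damping matrix that vanishes there.

\end{document}
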